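\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\Quantile}{\textsf{Quantile}}
\newcommand{\Atom}{\textsf{Atom}}
\newcommand{\Spine}{\textsf{PrivateSpine}}
\newcommand{\Center}{\textsf{PrivateCenter}}

\title{Log-Star Private PAC Learning for Maximum and Extremal\\ Classes with VC Dimension 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

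\begin{document}
\maketitle

\begin{abstract}
We show that every extremal class, and hence every maximum class, with VC dimension 2 and Littlestone dimension $d$ has a proper differentially private PAC learner that uses $\tilde O(\log^* d)$ examples. For each such class this nearly matches the $\Omega(\log^* d)$ lower bound of Alon et al.~\cite{ALMM}. The best earlier bound we know for this family, in terms of $d$, is $O(d\log d)$~\cite{MY}. An improper learner attains our bound for every class with VC dimension 2 whose one-inclusion graph is isometric. The result extends Yan's improper learner for VC dimension 1~\cite{Yan}, and some structural assumption is necessary for such an extension~\cite{ST}. As an application, the shortest paths of a weighted graph can be privately learned, and their masses privately released, from a number of examples that depends only on the iterated logarithm of the hop diameter, provided shortest paths are unique.
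\end{abstract}

\section{Introduction}

A private learner~\cite{KLNRS} must predict well while revealing little about any single training example.

\begin{definition}[Differential Privacy~\cite{DMNS}]
A randomized algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$\Pr[M(S)\in O]\le e^{\varepsilon}\Pr[M(S')\in O]+\delta$
for all events $O$ and all inputs $S,S'$ that differ by the replacement of one entry.
\end{definition}

A class is privately learnable exactly when its Littlestone dimension $d$ is finite~\cite{ALMM,BLM}. Every class needs $\Omega(\log^*d)$ examples~\cite{ALMM}, and $O(d\log d)$ always suffice~\cite{MY}. Thresholds are at the bottom of this range~\cite{CLNSS}. Yan~\cite{Yan} showed that all classes with VC dimension 1 are there too, and suggested that the dependence on $d$ might always be through $\log^*d$. Stemmer and Tsfadia~\cite{ST} refuted this: a class with VC dimension 2 can need a number of examples superlinear in $d$.

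So a small VC dimension does not explain Yan's theorem. Its proof uses something more specific. A class with VC dimension 1 lies inside a \emph{maximum} class, one that meets the Sauer--Shelah bound, and the one-inclusion graph of that class is a tree. The higher-dimensional analogues of these trees are the maximum classes and, more generally, the \emph{extremal} classes (also called ample or lopsided)~\cite{Lawrence,BR,BCDK}. In dimension 2 they are contractible complexes built from squares. This suggests the following question.

\begin{mdframed}
In VC dimension 2, where the log-star bound fails in general, does it still hold for all maximum and extremal classes?
\end{mdframed}

We prove that it does. Thus the largest classes with VC dimension 2 are all essentially as easy to learn privately as thresholds with the same Littlestone dimension.

\subsection{Our Result}

Throughout, $\alpha,\beta,\varepsilon,\delta\in(0,1)$. The domain $\X$ is finite, and none of our bounds depends on its size. We take $\log^*$ to be at least 1, and put
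\[
\tau(h)=\frac{\log^*h}{\varepsilon}\,\log^2\Big(\frac{2\log^*h}{\varepsilon\delta}\Big).
\]

\begin{theorem}[Proper Learning]\label{thm:proper}
Every extremal class with VC dimension at most 2 and Littlestone dimension $d$ has a proper $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity
\[
O\Big(\frac{\tau(d)}{\alpha}\,\log\frac2\alpha\,\log\frac2\beta\Big)
=\tilde O_{\beta,\delta}\Big(\frac{\log^*d}{\alpha\varepsilon}\Big).
\]
\end{theorem}

A class is \emph{isometric} if one can go from any concept to any other, inside the class, by flipping the points on which they disagree one at a time. The \emph{diameter} of a class is the largest number of points on which two concepts disagree.

\begin{theorem}[Improper Learning]\label{thm:improper}
The bound of Theorem~\ref{thm:proper} is attained by a possibly improper learner
\begin{enumerate}
\item[(a)] with $h$ in place of $d$, for every class of diameter at most $h$ that is contained in an extremal class with VC dimension at most 2;
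\item[(b)] for every isometric class with VC dimension at most 2 and Littlestone dimension $d$.
\end{enumerate}
\end{theorem}

The lower bound of~\cite{ALMM} holds for every class, with $\alpha=\beta=1/16$, $\varepsilon=0.1$ and $\delta=O(1/(N^2\log N))$ at sample size $N$. At those parameters, every class in Theorem~\ref{thm:proper} or Theorem~\ref{thm:improper}(b) therefore has sample complexity $\tilde\Theta(\log^*d)$.

Part (a) contains the case of VC dimension 1. After the normalization in~\cite{Yan}, such a class consists of root paths in a tree of height $2^{O(d)}$, and all the root paths together form a maximum class.

For an application, take a connected undirected graph with positive edge lengths and unique shortest paths. Call the vertex set of a shortest path a \emph{route}. Single vertices and the empty set count as routes.

\begin{theorem}[Routes]\label{thm:routes}
Suppose that every route has at most $\ell$ vertices.
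\begin{enumerate}
\item[(a)] Routes are properly and privately learnable within the bound of Theorem~\ref{thm:proper}, with $\ell$ in place of $d$.
\item[(b)] Given $\mathrm{poly}(1/\alpha,\log(2/\beta))\cdot\tau(\ell)$ independent vertices from a distribution $\D$, an $(\varepsilon,\delta)$-differentially private algorithm can estimate $\D(T)$ within $\alpha$ for all routes $T$ simultaneously, with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}

\paragraph{What remains open.} We do not settle extremal classes with VC dimension 3 or more. The step that is special to dimension 2 is Lemma~\ref{lem:trees}. Our absolute constants are very large, and we have not tried to improve them.

\subsection{Other Related Works}

\paragraph{Log-star learners.} Algorithms for thresholds~\cite{BNS,BNSV,CLNSS} use an order on the domain. Yan~\cite{Yan} uses depth in a fixed tree. Learners for halfspaces~\cite{BMNS,NTY} fix one real coordinate at a time. Our classes need not come with such coordinates. They include the cells of every simple arrangement of pseudolines~\cite{GW}. They also include maximum classes on $n$ points that cannot be represented by halfspaces in fewer than $\Omega(\sqrt n/\log n)$ dimensions~\cite{AMY}.

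\paragraph{Borrowed ideas.} From~\cite{Yan} we take the plan of learning on separate blocks, privately choosing a number bounded by $2^{O(d)}$, and then privately selecting an object on which many blocks agree. Choosing a scale from pairs of examples is a step in the interior point algorithm of~\cite{BNSV}. Learning through a private center point follows~\cite{BMNS}. We also use isolation by random subsampling~\cite{VV} and dependent random choice~\cite{FS}. Lemma~\ref{lem:helly} is a known property of extremal classes, which we prove for completeness. Lemma~\ref{lem:trees} is related to the contractibility of the complex of free sets of a convex geometry~\cite{ER}.

\subsection{Overview of Technique}

Run a non-private learner on disjoint blocks of examples. This gives independent draws from a distribution $\nu$ on concepts with small expected error. It is enough to find a concept each of whose labels has constant probability under $\nu$. Call a domain point \emph{disputed} if both of its labels have constant probability.

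\paragraph{Step 1: privately find a cell.} We privately choose a number $z$ that lies between the counts of disputed points at two different probability thresholds. Then we keep each domain point with probability $1/z$. With constant probability, many blocks agree on a central labeling $q$ of the remaining points, while some disputed point survives. We release $q$. A \emph{facet} of $q$ is a remaining point whose label can be flipped alone. A Helly argument shows that some facet is disputed.

\paragraph{Step 2: privately find a disputed facet.} There may be many facets, and different blocks may propose different ones. We show that the facets form a graph in which those flipped by any one concept induce a tree. Moreover, all of these trees agree on the path between two vertices. Taking medians of three proposals moves constant probability onto a single path of disputed facets.

This path is unknown, so we cannot run an interior point algorithm on it. We can still compute the distance between two of its vertices. We privately choose a typical distance, mark vertices at the corresponding rate, and release the first mark met when walking from one proposal toward another.

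\paragraph{Step 3: reduce the dimension.} The concepts at which the disputed facet can be flipped form a tree. We project $\nu$ onto this tree and repeat the path procedure of Step 2.

\medskip
The three steps make three calls to an interior point algorithm, each on a range of size $2^{O(d)}$.

\paragraph{Example.} Suppose that examples are spread along an unknown route in a large road network. Two examples $u,v$ determine the part of the route between them, although no order on the whole network needs to agree with that route. If such parts typically contain about $z$ junctions, we publicly mark a $1/z$ fraction of all junctions. With constant probability the middle of the route receives exactly one mark. That mark is then the first one on the way from $u$ to $v$ for a constant fraction of pairs $(u,v)$, so it can be released.

\section{Notations}

We identify a concept $c:\X\to\{0,1\}$ with the set of its positive points, and write $\oplus$ for symmetric difference. For $R\subseteq\X$, $f\subseteq\X$ and $w\in\X$, let
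\[
\E|_R=\{c\cap R:c\in\E\},\qquad
\E\oplus f=\{c\oplus f:c\in\E\},\qquad
\E^w=\{c\in\E: w\notin c,\ c\cup\{w\}\in\E\}.
\]
The class $\E\oplus f$ is the $f$-representation of~\cite{Yan}. It has the same VC and Littlestone dimensions as $\E$. A labeling of some of the points is \emph{realizable} if a concept of the class agrees with it. We write $[H]=\{1,\dots,H\}$. Ties are broken by fixed rules.

\section{Preliminary}

\subsection{Learning theory}

For a target $c^*$ and a distribution $\D$ on $\X$, let $\err(g)=\D(g\oplus c^*)$. An $(\alpha,\beta)$-PAC learner for $\C$ receives independent examples from $\D$, labeled by some $c^*\in\C$, and outputs $g$ with $\err(g)\le\alpha$ with probability at least $1-\beta$. It is \emph{proper} if always $g\in\C$. The Littlestone dimension is the largest depth of a complete binary decision tree, with nodes labeled by points, all of whose branches are realizable.

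\begin{definition}[Extremal Class]
A class $\E$ \emph{shatters} $A$ if $\E|_A=2^A$. Its VC dimension is the largest size of a shattered set. It \emph{strongly shatters} $A$ if there is $s\subseteq\X\setminus A$ such that $s\cup B\in\E$ for all $B\subseteq A$. It is \emph{extremal} if it strongly shatters every set that it shatters. It is \emph{maximum} if $|\E|=\sum_{i\le v}\binom{|\X|}{i}$, where $v$ is its VC dimension.
\end{definition}

The \emph{one-inclusion graph} joins two concepts when they differ at exactly one point. Thus a class is isometric when the distance between any $c,c'$ in this graph is $|c\oplus c'|$.

\begin{fact}[\cite{Lawrence,BR,BCDK}]\label{fact:ext}
Maximum classes are extremal, and extremal classes are isometric. If $\E$ is extremal, then so are $\E|_R$, $\E\oplus f$, $\E^w$, and the subclass that agrees with any given partial labeling.
\end{fact}

\begin{fact}[\cite{CKP}]\label{fact:ckp}
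Every isometric class with VC dimension at most 2 is contained in an extremal class with VC dimension at most 2.
\end{fact}

\begin{fact}[\cite{VC,Assouad,BEHW}]\label{fact:vc}
Let $\C$ have VC dimension at most 2.
\begin{enumerate}
\item[(a)] Let $s,\beta\in(0,1)$ and $c^*\in\C$. With probability at least $1-\beta$, a sample of $O(s^{-1}\log(2/(s\beta)))$ independent points from $\D$ meets every set $c\oplus c^*$ with $c\in\C$ and $\D(c\oplus c^*)\ge s$.
\item[(b)] There is an absolute constant $m_0$ with the following property. For any distribution $\nu$ on $\C$, with probability at least $9/10$, the empirical frequencies in $m_0$ independent draws from $\nu$ are within $1/96$ of $\Pr_{c\sim\nu}[x\in c]$ for all $x\in\X$.
\end{enumerate}
\end{fact}

Part (b) is uniform convergence for the dual class, whose VC dimension is at most 7.

\subsection{Differential privacy}

\begin{fact}[Interior Point~\cite{CLNSS}]\label{fact:ip}
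There is an $(\varepsilon,\delta)$-differentially private algorithm that takes $n_0=O(\tau(H))$ elements of $[H]$ and returns an element of $[H]$ that, with probability at least $9/10$, lies between their minimum and maximum.
\end{fact}

\begin{fact}[Stable Histogram, see~\cite{Vadhan}]\label{fact:hist}
Add independent Laplace noise of scale $2/\varepsilon$ to the count of each value that occurs in a list. Releasing the values whose noisy count exceeds $1+(2/\varepsilon)\ln(2/\delta)$, together with these noisy counts, is $(\varepsilon,\delta)$-differentially private.
\end{fact}

\begin{fact}[Exponential Mechanism~\cite{MT}]\label{fact:em}
Given $r$ public hypotheses and a labeled sample, an $(\varepsilon,0)$-differentially private algorithm selects one whose number of mistakes is within $(2/\varepsilon)\ln(r/\beta)$ of the minimum, with probability at least $1-\beta$.
\end{fact}

We use the first two facts in the following form.

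\begin{lemma}\label{lem:prim}
For $a\in(0,1]$ there are $(\varepsilon,\delta)$-differentially private algorithms $\Quantile_a$ and $\Atom_a$ that read $O(a^{-2}\tau(H))$ independent copies of a random variable $Z$ and satisfy the following.
\begin{enumerate}
\item[(a)] If $Z$ takes values in $[H]$, then for every interval $I$ with $\Pr[Z\in I]\ge a$, the output of $\Quantile_a$ is in $I$ with probability at least $a/20$.
\item[(b)] If $Z$ takes values in any finite set, then for every $v$ with $\Pr[Z=v]\ge a$, the output of $\Atom_a$ is $v$ with probability at least $a/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m=\lceil8/a\rceil\le9/a$. Sort $mn_0$ copies and cut them into $m$ consecutive groups of size $n_0$. Choose a group uniformly, shuffle it, and apply Fact~\ref{fact:ip}. Replacing one copy changes each group, as a multiset, by at most one replacement. So the algorithm is private.

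The expected number of copies in $I$ is at least $8n_0$. By Chebyshev's inequality, at least $4n_0$ copies are in $I$ with probability at least $1/2$. They are consecutive in sorted order, so they include a whole group. The success probability is at least $\frac12\cdot\frac a9\cdot\frac9{10}=\frac a{20}$.

(b) Apply Fact~\ref{fact:hist} to $t=\lceil\frac{K}{a\varepsilon}\ln\frac{2}{a\varepsilon\delta}\rceil$ copies, for a large absolute constant $K$. Output a uniformly random value among those with noisy count at least $at/2$, or $\bot$ if there is none. This cutoff exceeds the threshold in Fact~\ref{fact:hist}, so the output is private. With probability at least $1/2$, the value $v$ occurs at least $3at/4$ times and every noise term has magnitude at most $at/4$. Then $v$ passes the cutoff, and at most $4/a$ values pass it. So $v$ is output with probability at least $a/8$.
\end{proof}

Our algorithms read their input list only through these two primitives. A \emph{sampler} is a function of a fixed number of input entries. It may also depend on public randomness and on values already released. When the entries are independent draws from a distribution, we regard the sampler as a random variable. To \emph{call} a primitive on a sampler, we evaluate the sampler on as many disjoint groups of unused entries as the primitive needs. A sampler whose instructions cannot be carried out returns $\bot$.

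\begin{observation}\label{obs:priv}
An algorithm that reads its input only through such calls is $(\varepsilon,\delta)$-differentially private.
\end{observation}

\begin{proof}
Fix two lists that differ at one entry. The two executions have the same distribution until the call that uses this entry. Given the history, the inputs to that call differ in at most one value. Everything afterward is post-processing of its output and of entries common to both lists.
\end{proof}

\section{Structure of Extremal Classes with VC Dimension 2}

\begin{lemma}\label{lem:diam}
An isometric class with Littlestone dimension $d$ has diameter less than $2^{d+1}$.
\end{lemma}

\begin{proof}
A shortest path $c_0,\dots,c_k$ flips distinct points $x_1,\dots,x_k$. The sets $c_i\oplus c_0=\{x_1,\dots,x_i\}$ are $k+1$ thresholds. Binary search gives $d\ge\lfloor\log_2(k+1)\rfloor$.
\end{proof}

For the rest of this section, $\E$ is a nonempty extremal class with VC dimension at most 2.

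\begin{lemma}[Helly Property]\label{lem:helly}
Every labeling that is not realizable in $\E$ has a restriction to at most three points that is not realizable.
\end{lemma}

\begin{proof}
Take a minimal unrealizable labeling, on a set $A$. After passing to an $f$-representation, it is the all-zero labeling. So $\emptyset\notin\E|_A$, and by minimality $\{x\}\in\E|_A$ for all $x\in A$.

We claim that $\E|_A$ contains every nonempty $B\subseteq A$. Otherwise let $B$ be a smallest exception, so $|B|\ge2$. The class $\{c\in\E|_A:c\subseteq B\}$ is extremal by Fact~\ref{fact:ext}, and it equals $2^B\setminus\{\emptyset,B\}$. For $x\in B$ it shatters $B\setminus\{x\}$. To shatter this set strongly it would have to contain $\emptyset$ or $B$, a contradiction.

By the claim, $\E$ shatters $A\setminus\{x\}$ for $x\in A$. Hence $|A|\le3$.
\end{proof}

\subsection{Facets}

Fix $R\subseteq\X$ and $q\in\E|_R$. The set of \emph{facets} of $q$ is
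\[
A(R,q)=\{y\in R:\ q\oplus\{y\}\in\E|_R\}.
\]

\begin{lemma}\label{lem:facet}
For each $x\in R$ there is a set $B$ of at most two facets such that every $c\in\E$ that disagrees with $q$ at $x$ also disagrees with $q$ at a point of $B$.
\end{lemma}

\begin{proof}
If $x$ is a facet, take $B=\{x\}$. Otherwise consider the labeling that agrees with $q$ on all facets and disagrees with $q$ at $x$. Suppose that $c\in\E$ realizes it. Since $\E|_R$ is isometric, a shortest path from $q$ to $c\cap R$ starts by flipping a point at which they disagree. That point is a facet, a contradiction.

By Lemma~\ref{lem:helly}, the labeling has an unrealizable restriction to at most three points. One of them is $x$, because $q$ is realizable. Let $B$ consist of the others.
\end{proof}

\subsection{Tree Structure}

\begin{definition}[Tree System]
A \emph{tree system} is a graph together with a family of vertex sets, called its \emph{trees}, such that each of these sets induces a tree and every nonempty intersection of two of them is again in the family.
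\end{definition}

If $u,v$ lie in a common tree, let $P(u,v)$ be the path from $u$ to $v$ in that tree. This does not depend on the choice of tree: the intersection of two choices is a subtree of both that contains $u$ and $v$. In particular,
\begin{equation}\label{eq:convex}
\text{every tree of the system that contains $u$ and $v$ contains $P(u,v)$.}
\end{equation}
If three vertices lie in a common tree, their \emph{median} is the unique vertex common to the three paths between them. The graph as a whole may have many cycles.

\begin{lemma}\label{lem:trees}
Let $\F\subseteq2^A$ be extremal with VC dimension at most 2, and suppose that it contains $\emptyset$ and all singletons. Join distinct $u,v\in A$ when $\{u,v\}\in\F$. Then the nonempty members of $\F$ form a tree system in this graph.
\end{lemma}

\begin{proof}
Let $T,T'\in\F$, and suppose $T\cap T'\notin\F$. By Lemma~\ref{lem:helly}, the labeling that $T\cap T'$ gives to some set of at most three points is unrealizable. It has at least two ones, since otherwise $\emptyset$ or a singleton realizes it. So it has at most one zero. Both $T$ and $T'$ agree with its ones, and at least one of them agrees with the zero, if there is one. This is a contradiction. Thus $\F$ is closed under intersection.

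We now show by induction on $|T|$ that each nonempty $T\in\F$ induces a tree. This is clear for $|T|\le2$. Let $|T|\ge3$. The first step of a shortest path from $T$ to $\emptyset$ gives $u\in T$ with $T\setminus\{u\}\in\F$. The first step from $T$ to $\{u\}$ gives $v\in T\setminus\{u\}$ with $T\setminus\{v\}\in\F$. Their intersection $T_0=T\setminus\{u,v\}$ is a nonempty member of $\F$.

By induction, $T_0$, $T_0\cup\{u\}$ and $T_0\cup\{v\}$ induce trees. So each of $u,v$ has exactly one neighbor in $T_0$. It remains to show that $u$ and $v$ are not adjacent. If they were, then for any $x\in T_0$ the eight concepts
\[
\emptyset,\quad\{u\},\quad\{v\},\quad\{x\},\quad\{u,v\},\quad T\setminus\{u\},\quad T\setminus\{v\},\quad T
\]
would shatter $\{u,v,x\}$.
\end{proof}

For $A=A(R,q)$, the class
\[
\F(R,q)=\{(c\oplus q)\cap A:\ c\in\E\}
\]
is extremal by Fact~\ref{fact:ext}, and its VC dimension is at most 2. It contains $\emptyset$ and, by the definition of a facet, all singletons. So Lemma~\ref{lem:trees} makes it a tree system.

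\begin{lemma}\label{lem:reduction}
If $\E^w$ is nonempty, its one-inclusion graph is a tree, and each domain point is flipped by at most one edge of this tree.
\end{lemma}

\begin{proof}
The graph is connected by Fact~\ref{fact:ext}. Two distinct edges that flip the same point $x$ would differ at some other point $y$. Then $\E^w$ would shatter $\{x,y\}$, and $\E$ would shatter $\{x,y,w\}$. A cycle flips each point an even number of times, so there are no cycles.
\end{proof}

\section{Privately Finding the Middle of an Unknown Tree}

\begin{definition}[Spine]
Let $\xi$ be a distribution on the vertices of a tree $T$. The \emph{spine} of $(T,\xi)$ is the set of vertices $w$ such that every component of $T-w$ has mass less than $2/3$.
\end{definition}

\begin{lemma}\label{lem:spine}
Let $\Pi$ be the spine, and let $Y_1,Y_2,Y_3$ be independent draws from $\xi$.
\begin{enumerate}
\item[(a)] $\Pi$ is a path with at least one vertex.
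\item[(b)] Each $w\in\Pi$ lies on $P(Y_1,Y_2)$ with probability at least $1/3$.\item[(c)] The median of $Y_1,Y_2,Y_3$ lies in $\Pi$ with probability at least $2/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A weighted centroid leaves components of mass at most $1/2$, so it belongs to $\Pi$. Let $w$ lie strictly between $w_1,w_2\in\Pi$. Each component of $T-w$ misses some $w_i$, and so lies in a component of $T-w_i$. Hence $w\in\Pi$, and $\Pi$ is connected. If $w,w'\in\Pi$ are adjacent, the component of $T-w$ that contains $w'$ has mass more than $1/3$, because its complement is a component of $T-w'$. So $w$ has at most two neighbors in $\Pi$.

(b) The path misses $w$ with probability $\sum_B\xi(B)^2\le2/3$, where $B$ runs over the components of $T-w$.

(c) Let $B$ be a component of $T-\Pi$, attached to $\Pi$ by the edge $uw$ with $u\in B$. Then $B$ is a component of $T-w$, so $\xi(B)<2/3$. Since $u\notin\Pi$, some component of $T-u$ has mass at least $2/3$. It cannot lie inside $B$, so it is $T\setminus B$. Hence $\xi(B)\le1/3$.

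With probability at least $\frac23\cdot\frac13$, no two of the three draws lie in the same component of $T-\Pi$. Then for each component $B$, two of the draws lie outside $B$, and the path between them avoids $B$. The median is on that path, so it is not in $B$.
\end{proof}

The next algorithm knows the tree system, but not the tree in which it must succeed.

\begin{mdframed}
\begin{algo}[$\Spine$]\label{alg:spine}\ \\
\textbf{Parameters:} a tree system, $a\in(0,1]$, an integer $H$, and $a'=a^6/600$.\\
\textbf{Input:} a sampler $Y$ that returns a vertex or $\bot$.\\
\textbf{Operation:}
\begin{enumerate}
\item Let $M$ be the sampler that returns the median of three copies of $Y$. Let $M'$ be an independent copy of $M$.
\item Let $Z$ be the number of vertices of $P(M,M')$ if this path is defined and has at most $H$ vertices, and let $Z=1$ otherwise. Release $z=\Quantile_{a'}(Z)$.
\item Publicly mark each vertex of the graph independently with probability $1/z$.
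\item Let $W$ be the first marked vertex on $P(M,M')$, starting from $M$. Output $\Atom_{a'}(W)$.
\end{enumerate}
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:privspine}
$\Spine$ uses $O(a^{-12}\tau(H))$ copies of $Y$. Let $T$ be any tree of the system with $\Pr[Y\in T]\ge a$, and let $\xi$ be the law of $Y$ given $Y\in T$. If the spine $\Pi$ of $(T,\xi)$ has at most $H$ vertices, then the output lies in $\Pi$ with probability $\Omega(a^{12})$.
\end{lemma}

\begin{proof}
The sample bound follows from Lemma~\ref{lem:prim}. By Lemma~\ref{lem:spine}(c), $\Pr[M\in\Pi]\ge b$, where $b=2a^3/9$. Note that $(b/5)^2\ge a'$.

Orient $\Pi$ from left to right. For $j=1,\dots,4$, let $s_j$ be the first vertex at which the cumulative distribution of $M$, conditioned on $M\in\Pi$, reaches $j/5$. Each of the five closed subpaths
\[
(-\infty,s_1],\qquad[s_1,s_2],\qquad[s_2,s_3],\qquad[s_3,s_4],\qquad[s_4,\infty)
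\]
contains $M$ with probability at least $b/5$. Whenever $M,M'\in\Pi$, the path $P(M,M')$ is a subpath of $\Pi$.

With probability at least $a'$, we have $M\in[s_1,s_2]$ and $M'\in[s_3,s_4]$. Then $Z$ lies between the sizes of $[s_2,s_3]$ and $[s_1,s_4]$. By Lemma~\ref{lem:prim}(a), so does $z$, with probability at least $a'/20$. Given such a $z$, fix a subpath $J$ with exactly $z$ vertices and
\[
[s_2,s_3]\subseteq J\subseteq[s_1,s_4].
\]
The probability that $J$ receives exactly one mark is $(1-1/z)^{z-1}\ge1/e$, where the expression is read as 1 for $z=1$. Fix such a marking, and let $w$ be the marked vertex of $J$.

Now consider the fresh copies used in Step 4. Suppose that $M\in[s_2,s_3]$. Suppose also that $M'\in(-\infty,s_1]$ if $w$ is to the left of $M$, and that $M'\in[s_4,\infty)$ otherwise. This has probability at least $(b/5)^2$. The walk from $M$ to $M'$ then passes through $w$, and stays in $J$ until it gets there. So $W=w$. By Lemma~\ref{lem:prim}(b), the output is $w$ with probability at least $a'/20$.

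Altogether, the output lies in $\Pi$ with probability at least $(a'/20)^2/e$.
\end{proof}

\section{Private Center Point}

For a distribution $\nu$ on concepts, define
\[
\depth_\nu(g)=\min_{x\in\X}\ \Pr_{c\sim\nu}[c(x)=g(x)].
\]

\begin{theorem}\label{thm:center}
There is an absolute constant $\kappa>0$ such that the following holds with $\gamma=10^{-6}$. Let $\E$ be extremal with VC dimension at most 2 and $\emptyset\in\E$, and let $h\ge1$ be an integer. There is an $(\varepsilon,\delta)$-differentially private algorithm that reads $O(\tau(h))$ members of $\E$, each of size at most $h$, and outputs $g\in\E$. If the inputs are independent draws from $\nu$, then $\depth_\nu(g)\ge\gamma$ with probability at least $\kappa$.
\end{theorem}

\subsection{The Algorithm}

Let $p(x)=\Pr_{c\sim\nu}[x\in c]$ and $U_t=\{x:t\le p(x)\le1-t\}$. A \emph{batch} consists of $m_0$ input concepts, with $m_0$ as in Fact~\ref{fact:vc}(b). Let $\hat p$ be its empirical frequencies. The batch is \emph{accurate} if $|\hat p(x)-p(x)|\le1/96$ for all $x$, which has probability at least $9/10$. Both $p$ and $\hat p$ sum to at most $h$ over $\X$.

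From a batch we compute two samplers. The first is
\[
Z=\max\big(1,\ |\{x:1/6\le\hat p(x)\le5/6\}|\big)\ \le\ 6h.
\]
The second is a concept $\hat g\in\E$ that agrees with every label of empirical frequency more than $2/3$. Any three such labels are shared by some concept in the batch, so $\hat g$ exists by Lemma~\ref{lem:helly}.

\begin{mdframed}
\begin{algo}[$\Center$]\label{alg:center}\ \\
\textbf{Parameters:} the class $\E$, $H=9h$, and $\eta=10^{-5}$.\\
\textbf{Input:} a list of members of $\E$, each of size at most $h$.\\
\textbf{Operation:} (If any call returns $\bot$, stop and output $\emptyset$.)
\begin{enumerate}
\item With probability $1/2$, stop and output $\Atom_{2/5}(\hat g)$.
\item Release $z=\Quantile_{2/5}(Z)$. Form a public set $R$ by keeping each point of $\X$ independently with probability $1/z$. Release $q=\Atom_{2/5}(\hat g\cap R)$.
\item Let $Y$ be the sampler that reads a batch and returns a facet in $A(R,q)$ at which the largest number of concepts in the batch disagree with $q$. Run $\Spine$ on $Y$, with the tree system $\F(R,q)$ and $a=1/100$. Release its output $w$.
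\item Let $G$ be the following sampler. It reads two concepts $c,c'$, and returns $\bot$ if $c(w)=c'(w)$. Otherwise it takes a shortest path from $c$ to $c'$ in $\E$, finds the edge that flips $w$, and returns the endpoint of that edge that does not contain $w$.
\item Run $\Spine$ on $G$, with the single tree $\E^w$ and $a=\eta$. Output the result.
\end{enumerate}
\end{algo}
\end{mdframed}

\subsection{Analysis}

\subsubsection{Privacy}

The algorithm makes at most six calls to the primitives of Lemma~\ref{lem:prim}. Their parameters are absolute constants, and each sampler reads a constant number of concepts. So the sample size is $O(\tau(9h))=O(\tau(h))$. Privacy follows from Observation~\ref{obs:priv}. The output is always in $\E$, since $\Atom$ returns only $\bot$ or a value that occurs in its input.

\subsubsection{Accuracy}

On an accurate batch, $\hat g$ agrees with every label whose probability under $\nu$ exceeds $3/4$. Therefore
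\begin{equation}\label{eq:ghat}
\depth_\nu(\hat g)\ge1/4,\qquad\text{and $\hat g$ equals the majority label of $\nu$ outside $U_{1/4}$.}
\end{equation}
If $U_{1/4}$ is empty, all accurate batches give the same $\hat g$. Step 1 then outputs it with probability at least $1/100$, and we are done.

From now on assume that $U_{1/4}\ne\emptyset$ and that the algorithm continues past Step 1. Each of the next three claims is conditional on any history that satisfies the earlier ones. This conditioning does not affect the unused inputs.

\begin{claim}\label{cl:cell}
With probability $\Omega(1)$, the set $R$ meets $U_{1/12}$, and $q=g_0\cap R$ for some $g_0\in\E$ with $\depth_\nu(g_0)\ge1/4$.
\end{claim}

\begin{proof}
On an accurate batch, $|U_{1/4}|\le Z\le|U_{1/12}|$. So $z$ lies in this interval with probability at least $1/50$. Fix a set $J$ of size $z$ with $U_{1/4}\subseteq J\subseteq U_{1/12}$. With probability at least $1/e$ we have $|R\cap J|=1$. Then $R$ meets $U_{1/12}$ and contains at most one point of $U_{1/4}$.

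By~\eqref{eq:ghat}, accurate batches now give at most two different values of $\hat g\cap R$. One of these has probability at least $9/20$. It is released with probability at least $1/50$.
\end{proof}

\begin{claim}\label{cl:disputed}
With probability $\Omega(1)$, we have $w\in U_\eta$.
\end{claim}

\begin{proof}
Write $A=A(R,q)$ and $T(c)=(c\oplus q)\cap A$. For facets $y,y'$, let
\[
\pi(y)=\Pr_{c\sim\nu}[y\in T(c)],\qquad\pi(y,y')=\Pr_{c\sim\nu}[y,y'\in T(c)].
\]
At a point of $R\cap U_{1/12}$, a random $c$ disagrees with $q$ with probability at least $1/12$. By Lemma~\ref{lem:facet}, some facet has $\pi(y)\ge1/24$. So on an accurate batch, $\pi(Y)\ge1/24-2/96=1/48$. It follows that $\Ex\,\pi(Y)\ge1/60$.

We next choose the tree to which Lemma~\ref{lem:privspine} will be applied. Let $Y'$ be an independent copy of $Y$. For a set $T$ of facets, put
\[
s(T)=\Pr[Y\in T],\qquad b(T)=\Pr[\,Y,Y'\in T\text{ and }\pi(Y,Y')<\eta\,].
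\]
Exchanging the order of expectation gives $\Ex_{c\sim\nu}\,s(T(c))=\Ex\,\pi(Y)\ge1/60$ and $\Ex_{c\sim\nu}\,b(T(c))\le\eta$. By Jensen's inequality,
\[
\Ex_{c\sim\nu}\big[s(T(c))^2-4b(T(c))\big]\ \ge\ \frac1{3600}-4\eta\ >\ 10^{-4}.
\]
So there is $c_0$ in the support of $\nu$ such that $T=T(c_0)$ satisfies
\[
s(T)\ge\frac1{100}\qquad\text{and}\qquad\frac{b(T)}{s(T)^2}\le\frac14.
\]
Every point of $q$ has $p(x)\ge1/4$, so $|q|\le4h$ and $|T|\le5h\le H$. Let $\xi$ be the law of $Y$ given $Y\in T$. By Lemma~\ref{lem:privspine}, $w$ lies in the spine of $(T,\xi)$ with probability $\Omega(1)$.

Fix such a $w$, and draw $y,y'$ independently from $\xi$. By Lemma~\ref{lem:spine}(b), $w\in P(y,y')$ with probability at least $1/3$. By the choice of $T$, $\pi(y,y')<\eta$ with probability at most $1/4$. Hence some pair has both $w\in P(y,y')$ and $\pi(y,y')\ge\eta$. By~\eqref{eq:convex}, every $T(c)$ that contains this pair contains $w$. Thus $\Pr_{c\sim\nu}[c(w)\ne q(w)]\ge\eta$. Claim~\ref{cl:cell} gives $\Pr_{c\sim\nu}[c(w)=q(w)]\ge1/4$, so $w\in U_\eta$.
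\end{proof}

\begin{claim}\label{cl:final}
With probability $\Omega(1)$, the output $g$ has $\depth_\nu(g)\ge\eta/6$.
\end{claim}

\begin{proof}
We have $\Pr[G\ne\bot]=2p(w)(1-p(w))\ge\eta$. When $G\ne\bot$, it is a vertex of the tree $\E^w$ of Lemma~\ref{lem:reduction}. Since $\E$ is isometric,
\begin{equation}\label{eq:between}
c\cap c'\subseteq G\subseteq c\cup c'.
\end{equation}
In particular $|G|\le2h$. Let $\xi$ be the law of $G$ given $G\ne\bot$, and let $\Pi$ be the spine of $(\E^w,\xi)$.

By Lemma~\ref{lem:spine}(b), each vertex of $\Pi$ lies on the path between two values of $G$. As $\E^w$ is isometric, it is contained in their union and has size at most $4h$. So the ends of $\Pi$ are at distance at most $8h$, and $|\Pi|\le8h+1\le H$. By Lemma~\ref{lem:privspine}, $g\in\Pi$ with probability $\Omega(1)$.

Fix such a $g$ and a point $x\ne w$. At most one edge of $\E^w$ flips $x$. So all vertices that disagree with $g$ at $x$ lie in one component of $\E^w-g$, and their $\xi$-mass is less than $2/3$. Using~\eqref{eq:between},
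\[
\frac\eta3\ \le\ \Pr[G\ne\bot\text{ and }G(x)=g(x)]\ \le\ 2\Pr_{c\sim\nu}[c(x)=g(x)].
\]
At the point $w$, both labels have probability at least $\eta$.
\end{proof}

All the implied constants are absolute, and $\eta/6\ge\gamma$. Multiplying the three conditional probabilities proves Theorem~\ref{thm:center}.

\section{The Learner}

\begin{proof}[Proof of Theorem~\ref{thm:improper}(a)]
Let $\C\subseteq\E$ have diameter at most $h$, where $\E$ is extremal with VC dimension at most 2. Fix $f\in\C$ and pass to the $f$-representation, transforming the labels of the examples accordingly. We may then assume that $\emptyset\in\C$ and that all concepts of $\C$ have size at most $h$.

\emph{One run.} Split the examples of the run into $O(\tau(h))$ blocks of size $m$. From each block compute a consistent concept of $\C$, or $\emptyset$ if there is none. Give these concepts to $\Center$. Replacing one example changes at most one concept, so the run is $(\varepsilon,\delta)$-differentially private on all inputs.

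In the PAC setting, these concepts are independent draws from some distribution $\nu$. Apply Fact~\ref{fact:vc}(a) with both parameters equal to $\gamma\alpha/4$. For a suitable $m=O(\alpha^{-1}\log(2/\alpha))$, it gives $\Ex_{c\sim\nu}\err(c)\le\gamma\alpha/2$.

Suppose that $\depth_\nu(g)\ge\gamma$. At every point where $g$ is wrong, a random $c\sim\nu$ is wrong with probability at least $\gamma$. Integrating over $\D$,
\[
\gamma\cdot\err(g)\le\Ex_{c\sim\nu}\err(c)\le\gamma\alpha/2.
\]
By Theorem~\ref{thm:center}, one run therefore returns $g\in\E$ with $\err(g)\le\alpha/2$ with probability at least $\kappa$.

\emph{Amplification.} Make $r=\lceil\kappa^{-1}\ln(2/\beta)\rceil$ runs on disjoint data. With probability at least $1-\beta/2$, some candidate has error at most $\alpha/2$. Select among the candidates by Fact~\ref{fact:em}, using $O(\log(2r/\beta)/(\alpha\varepsilon))$ fresh examples. By that fact and multiplicative Chernoff bounds, with probability at least $1-\beta/2$ the following all hold:
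\begin{itemize}
\item every candidate with error at most $\alpha/2$ has empirical error at most $5\alpha/8$;
\item every candidate with error more than $\alpha$ has empirical error more than $7\alpha/8$;
\item the selected candidate has empirical error within $\alpha/4$ of the minimum.
\end{itemize}
The selected candidate then has error at most $\alpha$.

Each example is used either in a single run or in the selection, so the whole learner is $(\varepsilon,\delta)$-differentially private. It uses $O(\tau(h)\alpha^{-1}\log(2/\alpha)\log(2/\beta))$ examples, and its output always belongs to $\E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper} and Theorem~\ref{thm:improper}(b)]
In both cases the class $\C$ is isometric. By Lemma~\ref{lem:diam} we may take $h=2^{d+1}$, and then $\tau(h)=O(\tau(d))$. If $\C$ is extremal, run the learner above with $\E=\C$. It is then proper. Otherwise take $\E$ from Fact~\ref{fact:ckp}. Only the diameter of $\C$ enters the bound, so we need no control over the Littlestone dimension of $\E$.
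\end{proof}

\section{Application to Shortest Paths}

\begin{proof}[Proof of Theorem~\ref{thm:routes}]
(a) If three vertices lie on a route, every route through the outer two also contains the middle one. So routes have VC dimension at most 2, as observed in~\cite{ADFGW}. The ends of a route are its unique farthest pair of vertices, so different pairs of ends give different routes. A graph on $n$ vertices therefore has $1+n+\binom n2$ routes. The class is maximum, and its diameter is at most $2\ell$. Apply the learner above with $\C=\E$ equal to this class.

(b) By Lemma~\ref{lem:trees}, the nonempty routes form a tree system. Run $\Spine$ on $Y\sim\D$ with $a=\alpha/4$ and $H=\ell$. By Lemma~\ref{lem:privspine}, its output distribution gives mass at least $s=\Omega(\alpha^{12})$ to every route $T$ with $\D(T)\ge\alpha/4$.

Make $k=O(s^{-1}\log(2/(s\beta)))$ runs on disjoint data, and let $N$ be the set of vertices obtained. Apply Fact~\ref{fact:vc}(a) to the output distribution, with $c^*=\emptyset$ and with $\bot$ as a point outside all routes. With probability at least $1-\beta/2$, every route that misses $N$ has $\D$-mass less than $\alpha/4$.

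There are at most $k^2$ routes with both ends in $N$. Release their frequencies by the Laplace mechanism~\cite{DMNS} on $O(k^2\log(2k/\beta)/(\alpha^2\varepsilon))$ fresh examples. With probability at least $1-\beta/2$, all these estimates are within $\alpha/2$ of the true masses.

Now let $T$ be any route. If it misses $N$, answer 0. Otherwise let $u$ and $v$ be its first and last vertices in $N$, and answer with the estimate for $P(u,v)$. The rest of $T$ consists of at most two routes that miss $N$, so the error is at most $\alpha/2+2\cdot\alpha/4=\alpha$. Each example is used in only one private computation, so the algorithm is $(\varepsilon,\delta)$-differentially private.
\end{proof}

\end{document}
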